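\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{ML($n$)BiCG: Residual Components, Ritz Values and Singular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How small must an eigencomponent of the initial residual be before ML($n$)BiCG can neglect it? We answer this question in exact arithmetic, for $n$ independent Gaussian shadow vectors and an initial residual that is a sum of $\nu$ eigenvectors with distinct eigenvalues. At each of the first $\nu-1$ steps, a deterministic formula gives the size of every eigencomponent of the residual, from above and from below. It holds with probability at least $1-\delta$, up to a factor polynomial in $n$, $\nu$, $1/\delta$, the conditioning of the eigenvectors, and the inverse relative separation of the eigenvalues and the origin. In the formula, a component of size $\xi$ has weight $\xi^{n/(n+1)}$, where GMRES gives it weight $\xi$. A companion formula gives the errors of the Ritz values.

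We apply the result to singular systems whose nonzero eigenvalues carry comparable components and fill a segment densely relative to the number of steps. Up to factors of the same kind, ML($n$)BiCG then diverges $n$ times more slowly than it first converges, and ML($n$)BiCGStab loses against GMRES precisely the factor by which its stabilizing polynomial is worse than the Chebyshev polynomial.
\end{abstract}

\maketitle

\section{Introduction}

The ML($n$)BiCG residual \cite{yeungchan,yeung} for a system ${\bf A}{\bf x}={\bf b}$ has the form $\widehat{\bf r}_k=p_k({\bf A}){\bf r}_0$. The polynomial $p_k$ has degree at most $k$, satisfies $p_k(0)=1$, and is fixed by orthogonality to a block Krylov subspace generated by $n$ shadow vectors. The case $n=1$ is BiCG. ML($n$)BiCGStab multiplies this residual by one linear factor per cycle of $n$ steps:
\begin{equation}\label{eq:stab}
{\bf r}_k=\phi_j({\bf A})\,\widehat{\bf r}_k,\qquad \phi_j(\lambda)=(1+\rho_1\lambda)\cdots(1+\rho_j\lambda),\qquad |j-k/n|\le1 .
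\end{equation}
Yeung \cite{yeung} observes that the new factor may enter at any of the $n$ steps of a cycle, which gives $n$ variants of the method.

The analysis in \cite{yeung} allows ${\bf A}$ to be singular, and it ends with an alternative. If the affine Krylov space contains a solution, random shadow vectors should find it almost surely; this is proved there for real systems and $n=1$. If it does not, the residuals of both methods are expected to blow up. For a diagonalizable matrix, the two cases differ only in whether ${\bf r}_0$ has a null component, however small. We ask how small that component has to be for the method to behave as if it were absent. The same question arises for nonsingular systems when the initial guess nearly removes some eigencomponents. Morgan and Wilcox \cite{mw} found experimentally that such a partial removal can slow BiCGStab down.

Earlier work on random shadow vectors does not settle the question. The results in \cite{joubert,sg,yeung} concern breakdown and termination. The residual bounds for BiCG in \cite{bank,tong} involve constants that depend on the Lanczos bases or subspaces. Closest to this paper is Sonneveld's study of IDR($s$) \cite{sonneveld}. He compares GMRES with a Galerkin method whose test vectors are independent and Gaussian. This describes ML($n$)BiCG for $k\le n$ and serves as a model for later steps, when the shadow vectors are reused. Shao \cite{shao} analyzes Ritz values for a Gaussian test space of the same kind. The divergence of conjugate gradients on slightly inconsistent systems is discussed by Kaasschieter \cite{kaas}. We know of no two-sided a priori estimate for ML($n$)BiCG with random shadow vectors beyond its first cycle.

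In this paper we prove such an estimate. We assume exact arithmetic, independent Gaussian shadow vectors, and ${\bf r}_0=\sum_i\xi_i{\bf v}_i$ with unit eigenvectors ${\bf v}_i$ and distinct eigenvalues $\lambda_i$. The statements below hold with high probability and up to the polynomial factor specified in \S\ref{sec:weights}, which includes the conditioning of the ${\bf v}_i$ and the separation of the $\lambda_i$. If ${\bf r}_0$ has no null component, then $p_k$ minimizes
\begin{equation}\label{eq:intro}
\max_i\ \xi_i^{\,n/(n+1)}\,|p(\lambda_i)|
\end{equation}
among residual polynomials of degree at most $k$. With or without a null component, we determine each number $|p_k(\lambda_i)|$ separately, and hence the convergence curve.

Suppose, for instance, that the nonzero eigenvalues fill a segment densely and carry components of size about $1$. Let $\mu<1$ be the Chebyshev convergence factor of the segment, and let $\xi_0\le1$ be the null component. Then $\|\widehat{\bf r}_k\|$ has size
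\[
\mu^k+\xi_0\,\mu^{-k/n}.
\]
So a tolerance $\tau$ can be reached in this range of $k$ only if $\xi_0$ is below about $\tau^{1+1/n}$, whereas GMRES needs $\xi_0$ below about $\tau$.

The proof borrows three ideas. The matrix function of \S\ref{sec:matrix} is a version of the matrix of Hermite--Pad\'e theory, due to Mahler \cite{mahler} and put in Riemann--Hilbert form in \cite{vgk}. Differentiating such a matrix by means of Liouville's theorem is standard for isomonodromic deformations \cite{jmu}. Lemma \ref{lem:random} is a simple form of Kane's strong anticoncentration \cite{kane}. The new step is Lemma \ref{lem:balance}, where two applications of Hadamard's inequality produce the exponent $n/(n+1)$ with constants polynomial in $n$.

We fix notation in \S\ref{sec:weights}, and treat the defining conditions and the randomness in \S\ref{sec:poly}. The deterministic argument occupies \S\ref{sec:matrix}, and the main theorem is proved in \S\ref{sec:main}. Singular systems are the subject of \S\ref{sec:singular}. Other methods are compared in \S\ref{sec:relations}, and \S\ref{sec:conclusion} lists what remains open.

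\section{Weight Functions}\label{sec:weights}

Let ${\bf A}\in\mathbb C^{N\times N}$, and let $\mathcal P_k$ denote the complex polynomials of degree at most $k$. Unmarked norms are Euclidean or spectral. Throughout the paper we assume that
\begin{equation}\label{eq:r0}
{\bf r}_0=\sum_{i=0}^m\xi_i{\bf v}_i,\qquad {\bf A}{\bf v}_i=\lambda_i{\bf v}_i,\qquad \|{\bf v}_i\|=1 .
\end{equation}
Here the \emph{nodes} $\lambda_0=0,\lambda_1,\dots,\lambda_m$ are distinct, $\xi_1,\dots,\xi_m>0$, and $\xi_0\ge0$. If $\xi_0=0$, the vector ${\bf v}_0$ is absent and ${\bf A}$ may be nonsingular. Assumption \eqref{eq:r0} says that the minimal polynomial of ${\bf r}_0$ has simple zeros. It holds for every diagonalizable ${\bf A}$, multiple eigenvalues included.

Let $\nu\ge2$ be the number of positive $\xi_i$, and let ${\bf V}$ have the corresponding ${\bf v}_i$ as columns. Set
\[
\kappa=\frac1{\sigma_{\min}({\bf V})},\qquad d=\max_{0\le i,l\le m}|\lambda_i-\lambda_l|,\qquad \gamma=\frac{d}{\min_{0\le i<l\le m}|\lambda_i-\lambda_l|}.
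\]
Fix $0<\delta<1$. We write $x\lesssim y$ if
\[
x\le(2n\nu\kappa\gamma/\delta)^c\,y
\]
for an absolute constant $c$, and $x\asymp y$ if $x\lesssim y\lesssim x$. This factor does not depend on the sizes of the $\xi_i$. For example,
\begin{equation}\label{eq:norm}
\|f({\bf A}){\bf r}_0\|\asymp\max_i\xi_i|f(\lambda_i)|\qquad\text{for every polynomial }f.
\end{equation}

Define the weights and the weighted seminorm
\[
\omega_i=\xi_i^{\,n/(n+1)},\qquad \|f\|_\omega=\max_{0\le i\le m}\omega_i|f(\lambda_i)| .
\]
For $0\le i\le m$ put
\begin{align}
\eps_k^{(i)}&=\min\Big\{\max_{l\ne i}\omega_l|f(\lambda_l)|\ :\ f\in\mathcal P_k,\ f(\lambda_i)=1\Big\}&&(k\ge0),\label{eq:eps}\\
\Gamma_k^{(i)}&=\eps_k^{(i)}+\omega_i+\xi_i\big(\eps_{k-1}^{(i)}\big)^{-1/n}&&(1\le k\le\nu-1).\label{eq:Gamma}
\end{align}
The number $\eps_k^{(i)}$ measures how well a polynomial can isolate $\lambda_i$ from the other nodes. In \eqref{eq:Gamma} we have $\eps_{k-1}^{(i)}>0$, since at least $k$ of the other nodes have positive weight. None of these quantities is random.

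\section{The ML($n$)BiCG Polynomial}\label{sec:poly}

\subsection{The Defining Conditions}
Let ${\bf q}_1,\dots,{\bf q}_n$ be the shadow vectors. We use the index functions $g_n(k)=\lfloor(k-1)/n\rfloor$ and $r_n(k)=k-ng_n(k)$ of \cite{yeung}. Whenever ML($n$)BiCG completes $k$ steps, its residual is orthogonal to $({\bf A}^H)^{g_n(s)}{\bf q}_{r_n(s)}$ for $1\le s\le k$.

Let $k_a$ be the number of these $s$ with $r_n(s)=a$. Then
\begin{equation}\label{eq:balanced}
k_1+\dots+k_n=k,\qquad |k_a-k_b|\le1 .
\end{equation}
Put $w_{ai}=\xi_i{\bf q}_a^H{\bf v}_i$, with $w_{a0}=0$ if $\xi_0=0$. The orthogonality conditions become
\begin{equation}\label{eq:PG}
\sum_{i=0}^m w_{ai}\,\lambda_i^t\,p(\lambda_i)=0\qquad(1\le a\le n,\ 0\le t<k_a),
\end{equation}
where $0^0=1$. We define $p_k$ as the solution of \eqref{eq:PG} in $\mathcal P_k$ with $p_k(0)=1$, when it exists and is unique. Its zeros are the \emph{Ritz values}. The ML($n$)BiCGStab residuals are defined by \eqref{eq:stab}, with $j=g_n(k)$ or $j=g_n(k)+1$ according to the variant.

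\subsection{Random Shadow Vectors}
We call the shadow vectors \emph{Gaussian} if their real parts have independent $N(0,1)$ entries, and their imaginary parts are either zero or an independent copy of the real parts. Write $\partial_{ai}=\partial/\partial w_{ai}$. The next lemma is the only source of probabilistic estimates in the paper.

\begin{lemma}\label{lem:random}
Let $F_1,\dots,F_J$ be nonzero polynomials of degree at most $D\ge1$ in the $n\nu$ variables $w_{ai}$ with $\xi_i>0$. Put $C_1=6n\nu^{3/2}\kappa JD^2/\delta$. For Gaussian shadow vectors, with probability at least $1-\delta$,
\[
|w_{ai}|\le C_1\xi_i,\qquad F_j\ne0,\qquad \xi_i|\partial_{ai}F_j|\le C_1|F_j|
\]
for all $a$, all $j$, and all $i$ with $\xi_i>0$.
\end{lemma}

\begin{proof}
Since $\mathbb E|{\bf q}_a^H{\bf v}_i|^2\le2$, the first bound fails with probability at most $2n\nu/C_1^2\le\delta/2$.

For the other two, condition on the imaginary parts. Let the columns of the real matrix ${\bf U}$ be an orthonormal basis for the span of the real and imaginary parts of the ${\bf v}_i$. There are at most $2\nu$ columns, and ${\bf V}={\bf U}{\bf T}$ with $\sigma_{\min}({\bf T})=1/\kappa$. The entries $x_{as}$ of ${\bf U}^T\operatorname{Re}{\bf q}_a$ are independent $N(0,1)$ variables, and
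\[
w_{ai}=\xi_i\sum_s x_{as}T_{si}+\text{const}.
\]
This affine map is onto when the $x_{as}$ range over $\mathbb C$. Hence each $F_j$ is a nonzero polynomial in the $x_{as}$. The chain rule gives
\[
\xi_i|\partial_{ai}F_j|\le\kappa\sqrt{2\nu}\,\max_s|\partial F_j/\partial x_{as}| .
\]
For almost all values of the other variables, $F_j$ is a nonzero polynomial in $x_{as}$ with at most $D$ complex zeros. The probability that $x_{as}$ lies within distance $t$ of one of them is at most $Dt$. Outside that event, $F_j\ne0$ and $|\partial F_j/\partial x_{as}|\le(D/t)|F_j|$. Take $t=\delta/(4n\nu JD)$ and sum over $a,s,j$.
\end{proof}

\section{An Auxiliary Matrix Function}\label{sec:matrix}

This section is deterministic, and the $w_{ai}$ are treated as complex variables. We use only that $\lambda_0=0$, that $\xi_1,\dots,\xi_m>0$, and that
\begin{equation}\label{eq:scaled}
1\le k\le m\le\nu,\qquad 1/\gamma\le|\lambda_i-\lambda_l|\le1\quad(0\le i<l\le m).
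\end{equation}
We abbreviate $\eps_k=\eps_k^{(0)}$ and $\|f\|_*=\max_{1\le i\le m}\omega_i|f(\lambda_i)|$.

\subsection{Notation and Definitions}
Let $L_a(f)=\sum_{i=1}^m w_{ai}f(\lambda_i)$; the node $0$ is left out of this sum. Let ${\bf S}$ be the $k\times k$ matrix with entries $L_a(\lambda^{t+s})$. Its rows are indexed by the pairs $(a,t)$ with $0\le t<k_a$, and its columns by $1\le s\le k$.

The polynomial $\det{\bf S}$ is not identically zero. To see this, split $\lambda_1,\dots,\lambda_k$ into groups of sizes $k_1,\dots,k_n$. Take $w_{ai}=1$ if $\lambda_i$ belongs to group $a$, and $w_{ai}=0$ otherwise. Then ${\bf S}$ is a block diagonal matrix with nonsingular Vandermonde blocks, multiplied by the nonsingular matrix $(\lambda_i^s)_{1\le i,s\le k}$.

From now on let $\det{\bf S}\ne0$. For $0\le b\le n$ there is a unique $f_b\in\mathcal P_k$ with
\begin{equation}\label{eq:fb}
f_b(0)=\delta_{0b},\qquad L_a(\lambda^tf_b)=\delta_{ab}\delta_{t0}\quad(1\le a\le n,\ 0\le t<k_a).
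\end{equation}
In particular $f_b=0$ if $b\ge1$ and $k_b=0$. Comparison with \eqref{eq:PG} shows that $p_k$ exists, is unique, and equals
\begin{equation}\label{eq:split}
p_k=f_0-\sum_{a=1}^n w_{a0}f_a .
\end{equation}
The $f_b$ do not depend on the $w_{a0}$. Thus $f_0$ is the residual polynomial without the null component, and $f_1,\dots,f_n$ describe the response to that component.

Let ${\bf e}_0,\dots,{\bf e}_n$ be the standard basis of $\mathbb C^{n+1}$. For $1\le i\le m$ put
\[
{\bf w}_i=\sum_{a=1}^nw_{ai}{\bf e}_a,\qquad \tau_i(z)=\frac z{\lambda_i-z}.
\]
Define a matrix ${\bf Y}(z)$ of order $n+1$ by
\[
Y_{0b}(z)=f_b(z),\qquad Y_{ab}(z)=\delta_{ab}+\sum_{i=1}^m\tau_i(z)w_{ai}f_b(\lambda_i)\qquad(1\le a\le n,\ 0\le b\le n).
\]

\begin{proposition}\label{prop:Y}
The matrix ${\bf Y}$ has the following properties.
\begin{enumerate}
\item[(a)] ${\bf Y}(0)={\bf I}$.
\item[(b)] ${\bf Y}=({\bf I}+\tau_i{\bf w}_i{\bf e}_0^T){\bf Y}_i$ for $1\le i\le m$, where ${\bf Y}_i$ is holomorphic at $\lambda_i$ and has the same row $0$ as ${\bf Y}$.
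\item[(c)] ${\bf Y}=\operatorname{diag}(z^k,z^{-k_1},\dots,z^{-k_n}){\bf Y}_\infty$, where ${\bf Y}_\infty$ is holomorphic at $\infty$.
\item[(d)] $\det{\bf Y}=\det{\bf Y}_i=\det{\bf Y}_\infty=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is immediate. Since ${\bf e}_0^T{\bf w}_i=0$, we have ${\bf Y}_i=({\bf I}-\tau_i{\bf w}_i{\bf e}_0^T){\bf Y}$. The only terms of this matrix that could be singular at $\lambda_i$ are $\tau_i(z)w_{ai}(f_b(\lambda_i)-f_b(z))$, and they are not. This proves (b).

For large $z$ and $a\ge1$,
\[
Y_{ab}(z)=\delta_{ab}-\sum_{t\ge0}L_a(\lambda^tf_b)z^{-t},
\]
so (c) follows from \eqref{eq:fb}. The left factors in (b) and (c) have determinant $1$. Hence $\det{\bf Y}$ is entire and bounded, and (a) gives (d).
\end{proof}

For $1\le a\le n$ and $1\le i\le m$ set
\[
{\bf B}={\bf Y}'(0),\qquad {\bf R}_{ai}={\bf Y}_i(\lambda_i)^{-1}{\bf e}_a{\bf e}_0^T{\bf Y}_i(\lambda_i),\qquad {\bf s}_i={\bf Y}_i(\lambda_i)^{-1}{\bf w}_i .
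\]
The entries of ${\bf s}_i$ are denoted by $s_{0i},\dots,s_{ni}$. Note that $B_{0b}=f_b'(0)$, that $B_{ab}=L_a(f_b/\lambda)$ for $a\ge1$, and that $\operatorname{tr}{\bf B}=0$ by (a) and (d).

\subsection{Identities}
For $1\le a,b\le n$ introduce the differential operator
\[
\mathcal D_{ab}=\sum_{i=1}^m\frac{w_{ai}}{\lambda_i}\,\partial_{bi}.
\]

\begin{proposition}\label{prop:id}
Let $1\le a,b\le n$ and $1\le i\le m$.
\begin{enumerate}
\item[(a)] $\mathcal D_{ab}\det{\bf S}=B_{ab}\det{\bf S}$ and $\mathcal D_{ab}B_{00}=-B_{a0}B_{0b}$.
\item[(b)] $\lambda_i\,\partial_{ai}{\bf B}={\bf R}_{ai}$.
\item[(c)] If ${\bf X}={\bf e}_a{\bf u}^H$ with ${\bf u}\perp{\bf e}_0$, then
\[
{\bf Y}(z)^{-1}{\bf X}{\bf Y}(z)={\bf X}+z({\bf X}{\bf B}-{\bf B}{\bf X})+\sum_{l=1}^m\frac{z\,\tau_l(z)}{\lambda_l}\,({\bf u}^H{\bf w}_l)\,{\bf R}_{al}.
\]
\item[(d)] For $f\in\mathcal P_{k-1}$ and $g\in\mathcal P_k$,
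\[
f(0)=-\sum_{l=1}^m s_{0l}f(\lambda_l),\qquad B_{a0}\,g(0)=\sum_{l=1}^m\frac{s_{al}\,g(\lambda_l)}{\lambda_l}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For a fixed function $f$ we have $\mathcal D_{ab}L_c(f)=\delta_{bc}L_a(f/\lambda)$. So only the rows $(b,t)$ of $\mathcal D_{ab}{\bf S}$ can be nonzero. For $t\ge1$, such a row equals row $(a,t-1)$ of ${\bf S}$, which exists by \eqref{eq:balanced}. It therefore contributes nothing to $\operatorname{tr}((\mathcal D_{ab}{\bf S}){\bf S}^{-1})$. Column $(b,0)$ of ${\bf S}^{-1}$ lists the coefficients of $f_b$, so the row with $t=0$ contributes $L_a(f_b/\lambda)=B_{ab}$. If $k_b=0$, the trace and $B_{ab}$ both vanish. Jacobi's formula now gives the first identity.

Next let $g=\mathcal D_{ab}f_0\in\mathcal P_k$. Differentiating \eqref{eq:fb} and using \eqref{eq:balanced} again, we find $g(0)=0$ and
\[
L_c(\lambda^tg)=-\delta_{bc}L_a(\lambda^{t-1}f_0)=-\delta_{bc}\delta_{t0}B_{a0}\qquad(0\le t<k_c).
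\]
By uniqueness $g=-B_{a0}f_b$. The derivative at $z=0$ is the second identity.

(b) Consider ${\bf Y}^{-1}\partial_{ai}{\bf Y}$. At $\infty$, and at $\lambda_l$ for $l\ne i$, the left factors in Proposition \ref{prop:Y} do not depend on $w_{ai}$. So this function is holomorphic at those points. Near $\lambda_i$ it equals
\[
\tau_i{\bf Y}_i^{-1}{\bf e}_a{\bf e}_0^T{\bf Y}_i+{\bf Y}_i^{-1}\partial_{ai}{\bf Y}_i .
\]
Hence ${\bf Y}^{-1}\partial_{ai}{\bf Y}-\tau_i{\bf R}_{ai}$ is entire and bounded. It vanishes at $0$, so it vanishes identically. Differentiate it at $z=0$.

(c) We have ${\bf e}_0^T{\bf X}={\bf 0}$. Near $\lambda_l$, the left side is therefore
\[
{\bf Y}_l^{-1}{\bf X}{\bf Y}_l+\tau_l({\bf u}^H{\bf w}_l){\bf Y}_l^{-1}{\bf e}_a{\bf e}_0^T{\bf Y}_l ,
\]
so both sides have the same principal parts. Since also ${\bf X}{\bf e}_0={\bf 0}$, Proposition \ref{prop:Y}(c) and \eqref{eq:balanced} show that the left side is $O(z)$ at infinity, as is the right side. The difference is thus a polynomial of degree at most one. It is $O(z^2)$ at the origin, so it is zero.

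(d) The vector ${\bf Y}^{-1}{\bf e}_0$ is $O(z^{-k})$ at infinity and equals ${\bf e}_0-z{\bf B}{\bf e}_0+O(z^2)$ at the origin. Near $\lambda_l$ it equals ${\bf Y}_l^{-1}({\bf e}_0-\tau_l{\bf w}_l)$, which has at most a simple pole, with residue $\lambda_l{\bf s}_l$. The functions
\[
z^{-1}f(z)\,{\bf e}_0^T{\bf Y}^{-1}{\bf e}_0\qquad\text{and}\qquad z^{-2}g(z)\,{\bf e}_a^T{\bf Y}^{-1}{\bf e}_0
\]
are $O(z^{-2})$ at infinity. So the residues of each sum to zero, and these are the two formulas.
\end{proof}

\subsection{Estimates}\label{sec:estimates}
Let $\mathcal F$ be the list of rational functions of the $w_{ai}$ consisting of $\det{\bf S}$, the entries of ${\bf B}$, the values $p_k(\lambda_1),\dots,p_k(\lambda_m)$, and $p_k'(0)$. We call a point $(w_{ai})$ \emph{regular} if $\det{\bf S}\ne0$ and
\begin{equation}\label{eq:regular}
|w_{ai}|\lesssim\xi_i,\qquad \xi_i|\partial_{ai}F|\lesssim|F|\qquad(F\in\mathcal F,\ 1\le a\le n,\ \xi_i>0).
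\end{equation}
For the rest of the section we work at a regular point. Put
\[
\eta=\max_{a\ge1}|B_{a0}|,\qquad \beta=\max_{b\ge1}|B_{0b}| .
\]
By \eqref{eq:scaled} and \eqref{eq:regular}, $|\mathcal D_{ab}F|\lesssim|F|$ for $F\in\mathcal F$. The first identity of Proposition \ref{prop:id}(a) gives $|B_{ab}|\lesssim1$ for $a,b\ge1$. Then $|B_{00}|\lesssim1$, because $\operatorname{tr}{\bf B}=0$. The second identity now gives $\eta\beta\le C_0$ for some $1\le C_0\lesssim1$.

Call $h>0$ \emph{admissible} if $\eta\le C_0h^{n+1}$ and $\beta h^{n+1}\le C_0$.

\begin{lemma}\label{lem:balance}
Uniformly in admissible $h$, for $1\le i\le m$ and $1\le a\le n$,
\[
\omega_i|f_0(\lambda_i)|\lesssim h^n,\qquad \omega_i|f_a(\lambda_i)|\lesssim h^{-1},\qquad |s_{0i}|\lesssim\omega_ih^{-n},\qquad |s_{ai}|\lesssim\omega_ih .
\]
\end{lemma}

\begin{proof}
Let ${\bf H}=\operatorname{diag}(h^n,h^{-1},\dots,h^{-1})$, so that $\det{\bf H}=1$. The bounds just proved and admissibility give $\|{\bf H}{\bf B}{\bf H}^{-1}\|\lesssim1$. By Proposition \ref{prop:id}(b) and \eqref{eq:regular}, each entry of $\xi_l{\bf R}_{al}$ is $\lesssim$ the corresponding entry of ${\bf B}$ in modulus. Hence
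\begin{equation}\label{eq:R}
\xi_l\|{\bf H}{\bf R}_{al}{\bf H}^{-1}\|\lesssim1\qquad(1\le l\le m).
\end{equation}

Fix $i$, let ${\bf G}={\bf Y}_i(\lambda_i){\bf H}^{-1}$, and put
\[
\alpha=\|{\bf e}_0^T{\bf G}\|,\qquad \sigma=\max_{a\ge1}\|{\bf G}^{-1}{\bf e}_a\|,\qquad \chi=\|{\bf G}^{-1}{\bf w}_i\| .
\]
We have ${\bf e}_0^T{\bf G}=(h^{-n}f_0(\lambda_i),hf_1(\lambda_i),\dots,hf_n(\lambda_i))$ and ${\bf G}^{-1}{\bf w}_i={\bf H}{\bf s}_i$. So it suffices to prove $\omega_i\alpha\lesssim1$ and $\chi\lesssim\omega_i$.

Since ${\bf H}{\bf R}_{ai}{\bf H}^{-1}=({\bf G}^{-1}{\bf e}_a)({\bf e}_0^T{\bf G})$, estimate \eqref{eq:R} gives $\xi_i\alpha\sigma\lesssim1$.

Now let ${\bf u}$ be a unit vector orthogonal to ${\bf e}_0$ and ${\bf w}_i$, and let ${\bf X}={\bf e}_a{\bf u}^H$. Then ${\bf Y}^{-1}{\bf X}{\bf Y}={\bf Y}_i^{-1}{\bf X}{\bf Y}_i$, and the term $l=i$ in Proposition \ref{prop:id}(c) is absent. Evaluate that identity at $z=\lambda_i$ and conjugate it by ${\bf H}$, which commutes with ${\bf X}$. The left side becomes $({\bf G}^{-1}{\bf e}_a)({\bf u}^H{\bf G})$. On the right side, $|\lambda_i\tau_l(\lambda_i)/\lambda_l|\le\gamma^2$ and $|{\bf u}^H{\bf w}_l|\lesssim\xi_l$, so its norm is $\lesssim1$ by \eqref{eq:R}. Thus there is a number $1\le C\lesssim1$ such that
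\begin{equation}\label{eq:three}
\xi_i\alpha\sigma\le C,\qquad \sigma\|{\bf u}^H{\bf G}\|\le C\ \text{ for all such }{\bf u},\qquad \|{\bf w}_i\|_1\le C\xi_i .
\end{equation}

Because $\det{\bf G}=1$, every orthonormal basis ${\bf u}_0,\dots,{\bf u}_n$ satisfies
\begin{equation}\label{eq:hadamard}
\|{\bf u}_0^H{\bf G}\|\le\prod_{b=1}^n\|{\bf G}^{-1}{\bf u}_b\|,\qquad \|{\bf G}^{-1}{\bf u}_0\|\le\prod_{b=1}^n\|{\bf u}_b^H{\bf G}\| .
\end{equation}
Indeed, $|{\bf u}_0^H{\bf G}{\bf x}|=|\det[{\bf x},{\bf G}^{-1}{\bf u}_1,\dots,{\bf G}^{-1}{\bf u}_n]|$ for all ${\bf x}$, and Hadamard's inequality gives the first bound. The second is the first applied to ${\bf G}^{-H}$.

With the standard basis, the first bound gives $\alpha\le\sigma^n$. Therefore
\[
\alpha^{n+1}\le(\alpha\sigma)^n\le(C/\xi_i)^n,
\]
and so $\omega_i\alpha\le C$.

If ${\bf w}_i={\bf 0}$ then $\chi=0$. Otherwise apply the second bound with ${\bf u}_0={\bf w}_i/\|{\bf w}_i\|$ and ${\bf u}_1={\bf e}_0$. By \eqref{eq:three},
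\[
\chi\le\|{\bf w}_i\|\,\alpha\,(C/\sigma)^{n-1}\le C^{n+1}\sigma^{-n}.
\]
The triangle inequality also gives $\chi\le C\xi_i\sigma$. Multiplying the former estimate by the $n$th power of the latter, we get $\chi^{n+1}\le C^{2n+1}\xi_i^n$. Hence $\chi\le C^2\omega_i$.
\end{proof}

Two choices of $h$ now determine the sizes of the polynomials in \eqref{eq:split}.

\begin{proposition}\label{prop:size}
At a regular point,
\[
\|f_0\|_*\asymp\eps_k,\qquad \max_{a\ge1}\|f_a\|_*\asymp\eps_{k-1}^{-1/n},\qquad \beta\asymp\eps_{k-1}^{-1-1/n},\qquad \|p_k\|_\omega\asymp\Gamma_k^{(0)} .
\]
\end{proposition}

\begin{proof}
Insert the minimizers that define $\eps_{k-1}$ and $\eps_k$ into Proposition \ref{prop:id}(d). By Lemma \ref{lem:balance}, every admissible $h$ satisfies
\begin{equation}\label{eq:four}
h^n\lesssim\eps_{k-1},\qquad \eta\lesssim h\,\eps_k,\qquad \|f_0\|_*\lesssim h^n,\qquad \max_{a\ge1}\|f_a\|_*\lesssim h^{-1}.
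\end{equation}

If $\eta>0$, then $h=\eta^{1/(n+1)}$ is admissible, and \eqref{eq:four} gives $\|f_0\|_*\lesssim h^n\lesssim\eps_k$. If $\eta=0$, all small $h$ are admissible, so $\|f_0\|_*=0$. In both cases $\|f_0\|_*\ge\eps_k$ by definition. This proves the first estimate.

If $\beta$ were zero, all large $h$ would be admissible, contrary to the first bound in \eqref{eq:four}. So $\beta>0$, and $h=\beta^{-1/(n+1)}$ is admissible. Choose $b\ge1$ with $|f_b'(0)|=\beta$. The polynomial $f_b(z)/(zf_b'(0))$ competes in the definition of $\eps_{k-1}$. Hence
\[
h^{-n-1}\eps_{k-1}/\gamma\le\|f_b\|_*\le\max_{a\ge1}\|f_a\|_*\lesssim h^{-1}.
\]
Together with \eqref{eq:four}, this gives $h^n\asymp\eps_{k-1}$ and $\max_{a\ge1}\|f_a\|_*\asymp h^{-1}$. The second and third estimates follow on raising $h^n\asymp\eps_{k-1}$ to the powers $-1/n$ and $-1-1/n$, which have modulus at most $2$.

By \eqref{eq:split} and \eqref{eq:regular}, we now have $\|p_k\|_*\lesssim\eps_k+\xi_0\eps_{k-1}^{-1/n}$. Conversely $\|p_k\|_*\ge\eps_k$. If $\xi_0>0$, then \eqref{eq:regular} also gives
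\[
\xi_0|f_a(\lambda_l)|=\xi_0|\partial_{a0}\,p_k(\lambda_l)|\lesssim|p_k(\lambda_l)|\qquad(a,l\ge1),
\]
so that $\|p_k\|_*\gtrsim\xi_0\eps_{k-1}^{-1/n}$. The last estimate follows because $\|p_k\|_\omega=\max(\omega_0,\|p_k\|_*)$.
\end{proof}

\begin{proposition}\label{prop:ritz}
Let $\xi_0>0$, and let $\Delta$ be the smallest modulus of a zero of $p_k$. At a regular point,
\[
\min(1,\Delta)\asymp\min\big(1,\ \eps_{k-1}^{1+1/n}/\xi_0\big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:split}, $\partial_{a0}\,p_k'(0)=-B_{0a}$. So \eqref{eq:regular} gives $\xi_0\beta\lesssim|p_k'(0)|\le k/\Delta$. With Proposition \ref{prop:size}, this is the upper bound.

For the lower bound we first show that
\begin{equation}\label{eq:disc}
|f(z)|\le3m\,\|f\|_*/\eps_j\qquad\big(f\in\mathcal P_j,\ 0\le j<m,\ |z|\le1/(m\gamma)\big).
\end{equation}
Choose $j+1$ nonzero nodes that maximize $|\det(\omega_i\lambda_i^s)|$, where $0\le s\le j$. By Cramer's rule, their Lagrange polynomials satisfy $\|\ell_i\|_*\le\omega_i$, and hence $|\ell_i(0)|\le\omega_i/\eps_j$. The zeros of $\ell_i$ have modulus at least $1/\gamma$. So on the disc, $|\ell_i(z)|\le(1+1/m)^j|\ell_i(0)|\le3\omega_i/\eps_j$. Interpolating $f$ gives \eqref{eq:disc}.

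On the same disc we have $|f_0|\lesssim1$. For $k<m$ this follows from \eqref{eq:disc} and Proposition \ref{prop:size}. For $k=m$ we have $\|f_0\|_*=\eps_k=0$, so $f_0(z)=\prod_{i=1}^m(1-z/\lambda_i)$ and $|f_0|\le3$. Schwarz's lemma then gives $|f_0(z)-1|\lesssim|z|$.

For $a\ge1$, apply \eqref{eq:disc} to $f_a(z)/z\in\mathcal P_{k-1}$. By Proposition \ref{prop:size}, $|f_a(z)|\lesssim\beta|z|$. Therefore $|p_k(z)-1|\lesssim(1+\xi_0\beta)|z|$ on the disc. A zero of $p_k$ either lies outside the disc or has modulus $\gtrsim1/(1+\xi_0\beta)$. This is the lower bound.
\end{proof}

\section{The Size of the ML($n$)BiCG Residual}\label{sec:main}

Section \ref{sec:matrix} describes the effect of a component at the origin. Conditions \eqref{eq:PG} are invariant under shifts, so any node can take the place of the origin. This is how we reach the individual components.

\begin{theorem}\label{thm:main}
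Assume \eqref{eq:r0}, and let the $n\ge1$ shadow vectors be Gaussian. With probability at least $1-\delta$, the polynomial $p_k$ exists and is unique for every $1\le k\le\nu-1$, and the following estimates hold for all these $k$.
\begin{enumerate}
\item[(a)] $\|p_k\|_\omega\asymp\Gamma_k^{(0)}$. In particular, if $\xi_0=0$, then
\[
\|p_k\|_\omega\asymp\min\{\|f\|_\omega: f\in\mathcal P_k,\ f(0)=1\}.
\]
\item[(b)] For $0\le i\le m$,
\[
|p_k(\lambda_i)|\asymp\frac{\Gamma_k^{(0)}}{\Gamma_k^{(i)}},\qquad\text{and hence}\qquad \|\widehat{\bf r}_k\|\asymp\Gamma_k^{(0)}\max_{0\le i\le m}\frac{\xi_i}{\Gamma_k^{(i)}} .
\]
\item[(c)] If $\xi_i>0$ and $\Delta_k^{(i)}$ is the distance from $\lambda_i$ to the nearest Ritz value, then
\[
\min\Big(1,\frac{\Delta_k^{(i)}}d\Big)\asymp\min\Big(1,\frac{(\eps_{k-1}^{(i)})^{1+1/n}}{\xi_i}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$ and $k$. The substitution $\lambda\mapsto(\lambda-\lambda_i)/d$ preserves degrees. It therefore preserves the system \eqref{eq:PG} and the quantities \eqref{eq:eps} and \eqref{eq:Gamma}. Make this substitution, give the node $\lambda_i$ the index $0$, and omit any other node of weight zero. At least $\nu-1\ge k$ other nodes remain, so \eqref{eq:scaled} holds.

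Each pair $(i,k)$ thus has a determinant $\det{\bf S}\not\equiv0$ and a list $\mathcal F$ as in \S\ref{sec:estimates}. By Cramer's rule, every other member of the list is a polynomial of degree at most $k+1$ divided by $\det{\bf S}$. Apply Lemma \ref{lem:random} to all these determinants and to all the numerators that are not identically zero. Here $D=\nu$ and $J\lesssim1$. By the quotient rule, \eqref{eq:regular} holds with the constant $2C_1$; it is trivial for members that vanish identically. So with probability at least $1-\delta$, the point $(w_{al})$ is regular for all pairs $(i,k)$ at once.

On that event, \eqref{eq:PG} has a unique solution $p_k^{(i)}\in\mathcal P_k$ with $p_k^{(i)}(\lambda_i)=1$. Proposition \ref{prop:size} gives $\|p_k^{(i)}\|_\omega\asymp\Gamma_k^{(i)}$. The case $i=0$ is (a).

The polynomial $p_k-p_k(\lambda_i)p_k^{(i)}$ solves \eqref{eq:PG} and vanishes at $\lambda_i$. By the uniqueness of $p_k^{(i)}$ it is zero. Hence
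\[
|p_k(\lambda_i)|=\|p_k\|_\omega\big/\|p_k^{(i)}\|_\omega,
\]
and (b) follows with \eqref{eq:norm}. Finally, $p_k$ and $p_k^{(i)}$ have the same zeros, so (c) is Proposition \ref{prop:ritz}.
\end{proof}

{\it Remarks}:
\begin{enumerate}
\item[(i)] The constant in Lemma \ref{lem:balance} is raised to powers of order $n$, but an $(n+1)$st root is then taken. This is why the exponent $c$ does not depend on $n$.

\item[(ii)] Some dependence on $\gamma$ is necessary in (b). Take ${\bf A}=\operatorname{diag}(1,1+s,2)$, ${\bf r}_0=(1,1,s)^T$ and $k=1$, and let $s\downarrow0$. Then
\[
p_1(1)=\frac{s\,w_{12}+w_{13}}{w_{11}+(1+s)w_{12}+2w_{13}}
\]
is of order $s$ in probability, whereas $\Gamma_1^{(0)}/\Gamma_1^{(1)}$ is of order $s^{n/(n+1)}$.
\end{enumerate}

\section{Singular Systems}\label{sec:singular}

We now evaluate the formula for a model spectrum. Let $K$ be a line segment in $\mathbb C\setminus\{0\}$ of length $|K|>0$, and write $\|f\|_K=\max_K|f|$. In this section the implied constants may also depend on $K$.

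Map $K$ affinely onto $[-1,1]$, and write the image of $0$ as $(\zeta+\zeta^{-1})/2$ with $\mu=|\zeta|<1$. We use two classical facts; see, for example, \cite{be}. The Bernstein--Walsh inequality and the Chebyshev polynomials give
\begin{equation}\label{eq:cheb}
\mu^j\le\min\{\|f\|_K: f\in\mathcal P_j,\ f(0)=1\}\le\frac{2\mu^j}{1-\mu^2}.
\end{equation}
Markov's inequality states that $\|f'\|_K\le2j^2\|f\|_K/|K|$ for $f\in\mathcal P_j$.

For the stabilizing polynomial in \eqref{eq:stab}, define
\[
E_j=\mu^{-j}\|\phi_j\|_K\ge1 .
\]
By \eqref{eq:cheb}, $E_j$ measures how much larger $\phi_j$ is than the Chebyshev polynomial. Let $G_s=\min\{\|f({\bf A}){\bf r}_0\|:f\in\mathcal P_s,\ f(0)=1\}$ be the GMRES residual norm.

\begin{theorem}\label{thm:singular}
In addition to the assumptions of Theorem \ref{thm:main}, let $\xi_0\le1$, and let $\lambda_i\in K$ and $1/\nu\le\xi_i\le1$ for $1\le i\le m$. With probability at least $1-\delta$, the following estimates hold for every $k\ge1$ such that each closed subsegment of $K$ of length $|K|/(16k^2)$ contains at least two nodes.
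\begin{enumerate}
\item[(a)] The ML($n$)BiCG residual satisfies
\[
\|\widehat{\bf r}_k\|\asymp\mu^k+\xi_0\,\mu^{-k/n}\ \ge\ \xi_0^{\,n/(n+1)} .
\]
\item[(b)] For each of the $n$ variants of ML($n$)BiCGStab and any parameters $\rho_1,\dots,\rho_j$, which may depend on the shadow vectors,
\[
\|{\bf r}_k\|\asymp E_j\,(\mu^{k+j}+\xi_0)\asymp E_j\,G_{k+j}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The assumption on $k$ implies $k\le m-1\le\nu-1$. By Markov's inequality, a polynomial $f\in\mathcal P_{2k}$ varies by at most $\|f\|_K/2$ on a subsegment of length $|K|/(16k^2)$. Hence, for every index $i$,
\begin{equation}\label{eq:mesh}
\|f\|_K\le2\max_{l\ne0,i}|f(\lambda_l)|\qquad(f\in\mathcal P_{2k}).
\end{equation}
For $i\ge1$ and $0\le s\le k$ this gives $\eps_s^{(i)}\ge1/(2\nu)$, while the choice $f=1$ gives $\eps_s^{(i)}\le1$. So $\Gamma_k^{(i)}\asymp1$ for $i\ge1$.

By \eqref{eq:cheb} and \eqref{eq:mesh}, $\eps_s^{(0)}\asymp\mu^s$ for $0\le s\le k$. Moreover,
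\[
\omega_0=(\mu^k)^{1/(n+1)}\,(\xi_0\mu^{-k/n})^{n/(n+1)}\le\mu^k+\xi_0\mu^{-k/n}.
\]
Theorem \ref{thm:main}(b) therefore gives
\begin{equation}\label{eq:flat}
|p_k(\lambda_i)|\asymp\mu^k+\xi_0\mu^{-k/n}\qquad\text{for every }1\le i\le m.
\end{equation}
Part (a) follows from \eqref{eq:norm}.

Since \eqref{eq:flat} holds at every nonzero node, it holds at the one where $|\phi_j|$ is largest. As $j\le k$, formulas \eqref{eq:norm} and \eqref{eq:mesh} yield
\[
\|{\bf r}_k\|\asymp\xi_0+E_j\,\mu^j(\mu^k+\xi_0\mu^{-k/n}).
\]
The first estimate in (b) follows because $|j-k/n|\le1$ and $E_j\ge1$. The second follows from \eqref{eq:norm}, \eqref{eq:cheb} and \eqref{eq:mesh}, since $k+j\le2k$.
\end{proof}

In one cycle, the growing term in (a) is multiplied by $1/\mu$. The stabilizing polynomial gains one degree per cycle, and can gain at best a factor $\mu$ per degree. So stabilization prevents the growth only when $\phi_j$ is nearly optimal. This is possible at any prescribed step, by taking for $\phi_j$ the Chebyshev polynomial of $K$. With real parameters it may be impossible, as the next corollary shows.

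\begin{corollary}\label{cor:blow}
Let ${\bf A}$ be real and normal. Let its spectrum consist of $0$ and $m$ equally spaced points of the segment from $1-\sqrt{-1}$ to $1+\sqrt{-1}$, endpoints included. Let ${\bf r}_0$ be real, with $\xi_1=\dots=\xi_m=1$ and $0<\xi_0\le1$, and let the shadow vectors be real Gaussian. With probability at least $1-\delta$, every variant of ML($n$)BiCGStab with real parameters satisfies
\[
\|{\bf r}_k\|\ge\Big(\frac{\delta}{2nm}\Big)^{c}\,\xi_0\Big(1+\frac1{\sqrt2}\Big)^{k/n}\qquad\text{for }1\le k\le\sqrt{(m-1)/32},
\]
where $c$ is an absolute constant.
\end{corollary}

\begin{proof}
Here $\kappa=1$, $\gamma=m-1$ and $\mu=1/(1+\sqrt2)$, and Theorem \ref{thm:singular} applies to the stated $k$. For real $\rho$ we have $|1+\rho(1+\sqrt{-1})|\ge1/\sqrt2$. Hence $E_j\ge(1+1/\sqrt2)^j$.
\end{proof}

{\it Remarks}:
\begin{enumerate}
\item[(i)] Both rules for $\rho$ considered in \cite{yeung} give real parameters for real data. For fixed $n$, $\delta$ and $\xi_0$, the bound at the last step covered by Corollary \ref{cor:blow} grows exponentially in $\sqrt m$. So the blow-up expected in \cite{yeung} does occur on this family, for every $n$ and every variant.

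\item[(ii)] The experiments in \cite{yeung} take ${\bf q}_1={\bf r}_0$ and the other shadow vectors Gaussian. For this choice and $n,k\ge2$, the lower bound in Theorem \ref{thm:singular}(a) remains true whenever $p_k$ exists. Indeed, $\|\widehat{\bf r}_k\|\ge G_k\gtrsim\mu^k$. If $\xi_0>0$, let $f$ be the minimizer in \eqref{eq:cheb} for the degree $k_2-1\ge k/n-2$. By \eqref{eq:PG},
\[
w_{20}=-\sum_{i=1}^mw_{2i}f(\lambda_i)p_k(\lambda_i).
\]
Lemma \ref{lem:random}, applied to the single vector ${\bf q}_2$ and the polynomial $w_{20}$, gives $|w_{20}|\gtrsim\xi_0$ and $|w_{2i}|\lesssim\xi_i$ with probability at least $1-\delta$. Hence $\xi_0\lesssim\mu^{k/n}\|\widehat{\bf r}_k\|$.
\end{enumerate}

\section{Relations to Other Methods}\label{sec:relations}

\subsection{GMRES}
Theorem \ref{thm:main}(a) concerns a weighted seminorm. It transfers to the residual norm as soon as one large component cannot yet be isolated by a polynomial.

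\begin{corollary}\label{cor:gmres}
Under the assumptions of Theorem \ref{thm:main}, let $\xi_0=0$, $\max_i\xi_i=1$ and $1\le k\le\nu-1$. Let $\widetilde G_k$ be the residual norm after $k$ steps of GMRES started from the residual $\sum_i\xi_i^{\,n/(n+1)}{\bf v}_i$. Suppose that $\xi_i\ge1/M$ and $\eps_{k-1}^{(i)}\ge1/M$ for some $i$ and some $M\ge1$. Then, on the event of that theorem,
\[
M^{-2}\,\widetilde G_k\lesssim\|\widehat{\bf r}_k\|\lesssim\widetilde G_k .
\]
\end{corollary}

\begin{proof}
As in \eqref{eq:norm}, $\widetilde G_k\asymp\eps_k^{(0)}=\Gamma_k^{(0)}$. For all $l$ we have $\xi_l\le\omega_l\le\Gamma_k^{(l)}$. For the given $i$ we have $\Gamma_k^{(i)}\le2+M^{1/n}\le3M$. Now apply Theorem \ref{thm:main}(b).
\end{proof}

The change of weights can make an exponential difference on nonsingular systems. Fix $k$, and let $\zeta$ run through the $2k$th roots of unity. Let ${\bf A}$ be normal, with eigenvalues $1+\zeta/2$ carrying components $1$, and eigenvalues $\zeta/(4k)$ carrying components $2^{-k}$. Then $\nu=4k$, $\kappa=1$ and $\gamma=O(k^2)$.

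For $f\in\mathcal P_{k-1}$ we have $\sum_\zeta\zeta f(1+\zeta/2)=0$, so Corollary \ref{cor:gmres} applies with $M=2k$. For $f\in\mathcal P_k$, the value $f(0)$ is the mean of $f$ over the small eigenvalues, which bounds $G_k$ and $\widetilde G_k$ from below. The polynomial $(1-\lambda)^k$ gives matching upper bounds. Therefore
\[
G_k\asymp2^{-k},\qquad \|\widehat{\bf r}_k\|\asymp2^{-kn/(n+1)} .
\]
At this step, for large $k$, BiCG with a Gaussian shadow vector has gained half as many digits as GMRES, and ML($2$)BiCG two thirds as many.

\subsection{Lanczos and Randomized Rayleigh--Ritz}
Let all positive $\xi_i$ equal $1$. By Theorem \ref{thm:main}(c), the error of a converging Ritz value is then of size $(\eps_{k-1}^{(i)})^{1+1/n}$ relative to $d$. For $n=1$ the exponent is $2$, as for extreme eigenvalues in the Hermitian Lanczos method. As $n$ grows it decreases to $1$, the order that Shao \cite{shao} obtains for a fully Gaussian test space. In this sense, additional shadow vectors slow the convergence of the Ritz values. This also explains Theorem \ref{thm:singular}(a): the residual grows when a Ritz value approaches the eigenvalue $0$, and a larger $n$ delays the approach.

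\subsection{IDR($n$)}
The variant $j=g_n(k+1)$ of \eqref{eq:stab} is shown in \cite{yeung} to be an IDR($n$) algorithm. Theorem \ref{thm:singular}(b) and Corollary \ref{cor:blow} apply to it in particular.

\section{Concluding Remarks}\label{sec:conclusion}

For Gaussian shadow vectors and an initial residual of the form \eqref{eq:r0}, we have determined the eigencomponents of the ML($n$)BiCG residual and the errors of its Ritz values up to a polynomial factor. The number of shadow vectors fixes the exponent $n/(n+1)$ in \eqref{eq:intro}. For the singular systems of \S\ref{sec:singular}, the same exponent limits the attainable residual.

The results have several limits. They assume exact arithmetic. We have not optimized the exponent $c$, so they identify exponential rates and do not give useful constants for a given small problem. The factor deteriorates when distinct nodes approach each other or the eigenvectors become ill conditioned, and Jordan chains are not covered. Apart from Remark (ii) of \S\ref{sec:singular}, we prove nothing for ${\bf q}_1={\bf r}_0$. Lemma \ref{lem:random} also fails for the random sign vectors suggested in \cite{yeung}. Finally, Theorem \ref{thm:singular}(b) reduces the behavior of ML($n$)BiCGStab to the growth of $E_j$. We have not determined that growth for the minimal residual choice of $\rho$ when $K$ is a real interval.

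\end{document}
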